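# Control of multi-consensus by reweighting the existing links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a directed network can be steered exactly to a prescribed multi-consensus by choosing positive weights for its links, with no link added or removed. For $N$ agents divided into $Q$ cells, we prove that integer weights suffice whenever real weights do, provided that $N-Q\le2$ or the digraph has at most two reaches. Both bounds are sharp. On arbitrary digraphs, deciding whether two given agents can be made to agree is NP-complete. For three agents the problem is complete for the existential theory of the reals, and integer weights may need exponentially many digits. For four agents, any real algebraic number can be forced into the field generated by the weights; by the recent negative solution of Hilbert's tenth problem over the rationals, the existence of integer weights is then undecidable. The main tool is a duality that exchanges a single cluster with the leaders of the network. The results hold for single integrators and, with free protocol gains, for second-order agents that are not asymptotically stable.

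## I. Introduction

Diffusive coupling drives a network to a common value when some agent can reach all the others. Otherwise several values survive, and the agents separate into groups that agree internally. This regime, called multi-consensus, is the natural target when different parts of a network have different tasks.

Gambuzza and Frasca [1] impose a prescribed multi-consensus through a control layer that adds or removes unit links, selected by integer linear programming. In many systems, however, the links are fixed by the hardware, while the weight that an agent gives to each neighbor is easy to change. Can the control layer be confined to the existing links? If so, is it enough to place unit links in parallel with them, that is, to use integer weights? We show that the answers depend sharply on how many agents have to agree.

### A. Literature review

The steady states of a weighted digraph are described in [2], [3], and multi-consensus is related to external equitable partitions (EEPs) in [4]. Existing designs create an EEP [1], a symmetry [5] or a spectral block [6], or disconnect the clusters from each other [7]. For weighted networks the EEP condition is linear in the weights. It can therefore be tested by linear programming, and it never requires irrational numbers. It is not necessary for multi-consensus, as Example 1 shows. Ma *et al.* [8] characterize the groups that agree for *every* choice of positive weights. We study the groups that agree for *some* choice.

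The closest complexity results that we know concern labelled Markov models. Kiefer and Tang [9] prove that the existence of a memoryless strategy making two initial distributions trace equivalent is complete for the existential theory of the reals, $\exists\mathbb R$. For chains whose transition probabilities may be changed, and may vanish, Fatmi *et al.* [10] obtain NP-completeness for two states and $\exists\mathbb R$-completeness for two distributions. Our instances contain no numerical data, and all links must be kept.

Several of our tools are classical. Placing each node in the convex hull of its neighbors goes back to [11], [12], and the relation between potential differences and disjoint paths is familiar from circuit theory [13]. Our duality is a form of time reversal of Markov chains. Arithmetic is encoded by von Staudt's constructions [14], which also underlie Mnëv's universality theorem [15] and the results on rational and large coordinates in [16], [17]. Those configurations use arbitrarily many incidences. Here, all of them are enforced by asking only four agents to agree.

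### B. Statement of contribution

Let $\mu$ be the number of reaches, and let $r=N-Q$ be the number of independent agreements requested. Our contributions are:

1. a duality between a single cluster and the leaders, obtained by reversing all links (Theorem 4.4);
2. a proof that integer weights are as powerful as real ones if $\mu\le2$ or $r\le2$ (Theorem 5.1);
3. an encoding of arbitrary polynomial systems in instances with $\mu=3$, and in instances with $r=3$ (Theorem 7.3);
4. the following classification, valid for every fixed list of cluster sizes when the digraph, and hence $\mu$, is unrestricted (Theorem 7.4).

| | Existence of real weights | Integer weights, when real ones exist |
|---|---|---|
| $r=1$ | NP-complete | exist, with polynomially many digits |
| $r=2$ | $\exists\mathbb R$-complete | exist, but may need $2^{\Omega(N)}$ digits |
| $r\ge3$ | $\exists\mathbb R$-complete | may not exist |

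Sec. II collects the preliminaries and Sec. III states the problem. Sec. IV proves the duality and Sec. V constructs integer weights. Secs. VI and VII treat three and four agents, Sec. VIII considers symmetric weights, and Sec. IX concludes.

## II. Preliminaries

### A. Matrix analysis

Throughout, $\mathbb F$ is a subfield of $\mathbb R$, $e_i$ is a standard basis vector, and $\rho$ is the spectral radius. For nonzero vectors, $y\sim z$ means that $y$ is a positive multiple of $z$. We use two standard facts. The solutions in $\mathbb F$ of a linear system with coefficients in $\mathbb F$ are dense among its real solutions. If $\rho(P)<1$, then $(I-P)^{-1}=\sum_{k\ge0}P^k$.

### B. Graph theory

Let $\mathcal G$ be a digraph without self-loops on $N$ agents. Agent $i$ *listens to* $j$ if there is a link from $j$ to $i$, and $\mathcal N_i$ is the set of such $j$. A *leader* listens to nobody, and a *sink* has no listeners.

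A *root component* is a strongly connected component that receives no link from outside. The agents reachable from it form a *reach*. The number of root components is $\mu$, and the agents outside them are *followers*.

A *weighting* $w$ assigns a number $w_{ij}>0$ to each pair with $j\in\mathcal N_i$. Its Laplacian is defined by
$$(L_wx)_i=\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j).$$
We write $L$ for the Laplacian with unit weights.

**Lemma 2.1** ([2], [3]). For every weighting, zero is a semisimple eigenvalue of $L_w$ of multiplicity $\mu$, and the other eigenvalues have positive real part. The kernel has a basis of nonnegative vectors $\gamma_1,\dots,\gamma_\mu$ with sum $\mathbf 1$. Moreover, $\gamma_h(i)>0$ if and only if $i$ belongs to the $h$-th reach.

In particular, $\gamma_h$ equals one on the $h$-th root component and zero on the others.

### C. Polynomial systems

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. Polynomials have integer coefficients written in binary, and powers are written as repeated products.

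**Lemma 2.2.** The following results are known.

1. Given a digraph and distinct nodes $s_0,s_1,t_0,t_1$, it is NP-complete to decide whether there are node-disjoint directed paths from $s_0$ to $t_0$ and from $s_1$ to $t_1$ [18].
2. The real solvability of a system of strict polynomial inequalities is $\exists\mathbb R$-complete [19], [20, Prop. 3.5].
3. No algorithm decides whether a polynomial in an arbitrary number of variables has a rational zero [21], [22].

Item 3 comes from recent preprints. We use it only for the undecidability assertion.

A *positive program* is a sequence of additions and multiplications, each applied to inputs, to the constant $1$, or to earlier results.

**Lemma 2.3.** Given a polynomial $f$, one can construct in polynomial time a positive program with input vectors $x^+,x^-$ and outputs $f^+,f^-$ such that $f(x^+-x^-)=f^+-f^-$.

*Proof:* Evaluate $f$ step by step, building its coefficients from their binary expansions. Represent each intermediate value as $g^+-g^-$, starting from $1=(1+1)-1$. Sums are taken componentwise, and a change of sign exchanges the components. For products use $(gh)^+=g^+h^++g^-h^-$ and $(gh)^-=g^+h^-+g^-h^+$. $\square$

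## III. Problem formulation

An *instance* consists of a digraph $\mathcal G$ and a partition $\pi$ of its agents into $Q$ cells. The cells with at least two agents are called *clusters*. If $S$ is the only cluster, we also write $(\mathcal G,S)$. The multi-consensus manifold $\mathcal M\subseteq\mathbb R^N$ consists of the vectors that are constant on every cell. Its codimension is $r=N-Q$.

### A. Problem 1. Reweighting for single integrators

*Model.* As in [1], we consider
$$\dot{\mathbf x}=-L\mathbf x+\mathbf u,\qquad \mathbf u=-L^u\mathbf x. \tag{1}$$
The control layer is now required to satisfy $L+L^u=L_w$ for a weighting $w$ of $\mathcal G$.

*Problem.* Find $w$ such that, for all initial conditions, $x_i(t)-x_j(t)\to0$ whenever $i$ and $j$ lie in the same cell. As in [1], different cells may reach the same value.

We call such a $w$ a *solution*. The instance is *$\mathbb F$-solvable* if it has a solution with weights in $\mathbb F$, and *solvable* if it is $\mathbb R$-solvable.

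**Remark 3.1.** Positive multiples of a solution are solutions. Hence $\mathbb Q$-solvability is equivalent to the existence of an integer solution, for which $L^u$ consists of unit links parallel to the original ones.

### B. Problem 2. Reweighting for second-order dynamics

*Model.* With the same restriction on $L^u$, the second-order system of [1] is
$$\dot{\mathbf X}=(I_N\otimes A-L_w\otimes BK)\mathbf X,\quad A=\begin{bmatrix}0&1\\a&b\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=[k_1\ k_2]. \tag{2}$$
We assume that $A$ is not Hurwitz, since otherwise $K=0$ sends all agents to zero.

*Problem.* Find $w$ and $K$ such that, for all initial conditions, the difference between the states of any two agents in the same cell tends to zero.

**Lemma 3.2.** For a weighting $w$, the following are equivalent: (i) $w$ solves Problem 1; (ii) $\ker L_w\subseteq\mathcal M$; (iii) $w$ solves Problem 2 for some $K$.

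*Proof:* By Lemma 2.1, $e^{-L_wt}$ converges to a projection onto $\ker L_w$. Thus (i) and (ii) are equivalent.

Choose $\eta$ such that $e^{At}\eta$ does not tend to zero. For each $\xi\in\ker L_w$, the function $\xi\otimes e^{At}\eta$ is a trajectory of (2). Hence (iii) implies (ii).

Conversely, take $k_1=k_2=k$. For a nonzero eigenvalue $\lambda$ of $L_w$, the characteristic polynomial of $A-\lambda BK$ is $s^2+(k\lambda-b)s+k\lambda-a$. As $k\to+\infty$, one root tends to $-1$. The roots add up to $b-k\lambda$, so the real part of the other tends to $-\infty$. For large $k$, the component of any trajectory in the invariant subspace $\operatorname{im}L_w\otimes\mathbb R^2$ therefore decays. The other component lies in $\ker L_w\otimes\mathbb R^2$, so (ii) implies (iii). $\square$

From now on we do not distinguish between the two problems.

**Remark 3.3.** The requirement that all links be kept matters. If weights may vanish, the values $0$ and $1$ always suffice, in analogy with [10]. Indeed, given such a solution, label each agent by the least $h$ with $\gamma_h(i)>0$. The labels are constant on cells, and every path from the $h$-th root component to an agent labelled $h$ has all its agents labelled $h$. Deleting the links between different labels thus leaves islands that reach consensus with unit weights. This construction merges all the cells of each island; see also Example 2.

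## IV. Placements and duality

### A. Geometric form of the problem

A *placement* of an instance assigns a point $p_i\in\mathbb R^d$ to each agent so that:

- **(P1)** each root component is mapped to one point, and these $\mu$ points are affinely independent;
- **(P2)** for each follower $i$, the point $p_i$ is a convex combination of the $p_j$, $j\in\mathcal N_i$, with all coefficients positive;
- **(P3)** agents in the same cell are mapped to the same point.

**Lemma 4.1.** An instance is $\mathbb F$-solvable if and only if it has a placement with coordinates in $\mathbb F$. Given a placement, every weighting satisfying
$$\sum_{j\in\mathcal N_i}w_{ij}(p_j-p_i)=0\quad\text{for all }i \tag{3}$$
is a solution.

*Proof:* If $w$ is a solution over $\mathbb F$, then $p_i=(\gamma_1(i),\dots,\gamma_\mu(i))$ is a placement over $\mathbb F$. We call it the *canonical placement* of $w$.

Conversely, for a placement over $\mathbb F$, the linear system (3) has a positive real solution, and hence a positive solution in $\mathbb F$. For any positive solution, $\ker L_w$ contains $\mathbf 1$ and the $d$ coordinate vectors of $p$. By (P1) they span a space of dimension at least $\mu$, which must be the whole kernel. By (P3) it lies in $\mathcal M$. $\square$

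In particular, solvability belongs to $\exists\mathbb R$: fix the root components at $e_1,\dots,e_\mu$ and ask for $p$ and $w>0$ satisfying (3) and (P3).

A *copy* of agent $i$ is a new agent that listens only to $i$. It occupies $p_i$ in every placement. An instance is *reduced* if its root components are single leaders, all members of clusters are both sinks and followers, and every agent has a directed path to a cluster.

**Lemma 4.2.** An instance with $r\ge1$ can be transformed in polynomial time into a reduced one with the same cluster sizes, at most $2N$ agents and no larger $\mu$. The two instances are solvable over the same fields, and rational solutions can be converted in both directions in polynomial time.

*Proof:* In each cluster, replace every member by a copy and make the original a singleton cell. Next contract each root component to a leader, adding the weights of links that become parallel. To undo this step, split these weights equally and use unit weights inside the component. Neither step affects the placements. Finally, delete the agents with no path to a cluster. They do not influence the remaining agents, so their weights are immaterial. $\square$

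### B. Reversal of the links

Consider a reduced instance with leader set $\mathcal R$. An $N\times N$ matrix $P$ is *admissible* if $P_{ij}>0$ for $j\in\mathcal N_i$, all its other entries vanish, and $\rho(P)<1$. Its row sums are unrestricted. Put
$$T=(I-P)^{-1},\qquad t_i=(T_{i\ell})_{\ell\in\mathcal R}.$$
Each $t_i$ is nonnegative, and it is nonzero because some leader reaches $i$.

**Lemma 4.3.** A reduced instance is $\mathbb F$-solvable if and only if there is an admissible $P$ over $\mathbb F$ such that $t_i\sim t_j$ whenever $i,j$ lie in the same cell.

*Proof:* Given a solution, set $P_{ij}=w_{ij}/\sum_kw_{ik}$ on the links. This matrix is substochastic, and from every state the associated walk can reach a leader, whose row is zero. Thus $\rho(P)<1$. For a leader $\ell$ we have $\gamma_\ell=e_\ell+P\gamma_\ell$, so $Te_\ell=\gamma_\ell$. The $t_i$ therefore form the canonical placement and are equal within cells.

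Conversely, let $h_i>0$ be the sum of the entries of $t_i$, and put $p_i=t_i/h_i$. From $T=I+PT$, the leaders occupy the standard basis vectors, while each follower satisfies
$$t_i=\sum_jP_{ij}t_j,\qquad h_i=\sum_jP_{ij}h_j.$$
Hence $p$ is a placement, and $w_{ij}=P_{ij}h_j$ satisfies (3). $\square$

**Theorem 4.4.** Let $(\mathcal G,S)$ be a reduced instance with one cluster and with leader set $\mathcal R$, where $|\mathcal R|\ge2$. Let $\mathcal G^T$ be obtained by reversing every link. Then $(\mathcal G^T,\mathcal R)$ is a reduced instance with leader set $S$. The two instances are solvable over the same fields, and rational solutions can be converted in both directions in polynomial time.

*Proof:* In $\mathcal G$, every agent lies on a walk from $\mathcal R$ to $S$, no link enters $\mathcal R$, no link leaves $S$, and $\mathcal R\cap S=\emptyset$. Reversal exchanges the roles of the two sets, which proves the first assertion.

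By Lemma 4.3, $(\mathcal G,S)$ is $\mathbb F$-solvable exactly when the $S\times\mathcal R$ block of $(I-P)^{-1}$ has rank one for some admissible $P$ over $\mathbb F$. Now $P$ is admissible for $\mathcal G$ if and only if $P^T$ is admissible for $\mathcal G^T$. The $\mathcal R\times S$ block of $(I-P^T)^{-1}$ is the transpose of the previous block, so it has the same rank. The conversions in Lemma 4.3 require only arithmetic and one matrix inversion. $\square$

## V. Control with integer weights

### A. Controller design

**Theorem 5.1.** A solvable instance has an integer solution in each of the following cases:

1. $\mu\le2$, in which case weights at most $N^2$ suffice;
2. $r\le2$;
3. $\mu=3$ and there is only one cluster.

*Proof:* If $\mu=1$ or $r=0$, every weighting is a solution.

*Case 1.* Let $\mu=2$. Take a solution, and let $y_i\in\{1,\dots,N\}$ be the rank of $\gamma_1(i)$ among the distinct entries of $\gamma_1$. Define
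$$\sigma_i^\pm=\sum_{j\in\mathcal N_i}\max\{\pm(y_j-y_i),0\}\le N^2.$$
Since $L_w\gamma_1=0$, the numbers $\sigma_i^+$ and $\sigma_i^-$ are both zero or both positive. Assign to $j\in\mathcal N_i$ the new weight $\sigma_i^-$ if $y_j>y_i$, the weight $\sigma_i^+$ if $y_j<y_i$, and the weight $1$ otherwise. Then $y$ is a placement and these weights satisfy (3).

*Case 2.* We may assume that the instance is reduced. Let $D$ be an $r\times N$ matrix with kernel $\mathcal M$ and rows of the form $(e_i-e_j)^T$. Its column $d_j$ is zero unless $j$ belongs to a cluster. Obtain $P$ from a real solution as in Lemma 4.3, and let $z_j\in\mathbb R^r$ be the columns of $Z=D(I-P)^{-1}$.

For each leader, $z_\ell=D\gamma_\ell=0$. Let $\mathcal O_j$ be the set of listeners of $j$. Since the members of clusters are sinks, $Z(I-P)=D$ reads
$$z_j=d_j\quad(j\text{ in a cluster}),\qquad z_j=\sum_{i\in\mathcal O_j}P_{ij}z_i\quad(\text{otherwise}). \tag{4}$$

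We approximate the $z_j$ by rational vectors $z'_j$, keeping rational vectors fixed and parallel vectors parallel. To do so, write the nonzero vectors on each line through the origin as $z_j=\tau_ju$, choosing $u$ rational if possible. Then approximate $u$ and the $\tau_j$ by rationals, without changing those that are already rational.

Fix $j$ outside the clusters, and choose a basis of $\operatorname{span}\{z_i:i\in\mathcal O_j\}$ from among these vectors. For a close enough approximation, the corresponding $z'_i$ remain independent. Their span contains $z'_j$ and all $z'_i$ with $i\in\mathcal O_j$. Indeed, in dimension zero all these vectors vanish, in dimension one they remain parallel, and in dimension two the span is all of $\mathbb R^r$. This is the only use of $r\le2$.

Approximate by rationals the coefficients $P_{ij}$ of the vectors outside the basis, and solve $z'_j=\sum_iP'_{ij}z'_i$ for the remaining coefficients. By Cramer's rule they are rational and tend to the original coefficients as the approximations improve. Different $j$ involve different columns of $P$. We thus obtain a rational matrix $P'$ that is admissible, because positivity on the links and $\rho(P')<1$ are open conditions.

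By construction, $Z'(I-P')=D$. Hence $D(I-P')^{-1}e_\ell=z'_\ell=0$ for every leader, and Lemma 4.3 gives a rational solution.

*Case 3.* Reduce the instance. If one leader remains, every weighting works. Otherwise Theorem 4.4 gives an equivalent instance with one cluster of at most three agents, and Case 2 applies. $\square$

The existence of small weights does not make them easy to find.

**Theorem 5.2.** Solvability is NP-complete for $\mu=2$ and for $r=1$, and remains so when both conditions hold. A solvable instance with $r=1$ has an integer solution whose number of digits is polynomial in $N$.

*Proof:* The inclusion $\ker L_w\subseteq\mathcal M$ can be checked in polynomial time for rational $w$. For $\mu=2$, Theorem 5.1 provides a short certificate. For $r=1$, the reduced instance either has one leader or is dual to an instance with two leaders. Converting a short solution back and clearing denominators proves the bound on the digits and membership in NP.

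For hardness, take a digraph $\mathcal H$ with terminals as in Lemma 2.2(1). Delete the links entering $s_0$ or $s_1$, and then the nodes reachable from neither. This preserves the answer, which is negative if a terminal is deleted. Add an agent $i_0$ listening to $t_0,s_1$ and an agent $i_1$ listening to $t_1,s_0$. The only cluster is $\{i_0,i_1\}$. Let $x\in[0,1]^N$ be the kernel vector with $x_{s_0}=0$ and $x_{s_1}=1$. A weighting is a solution exactly when $x_{i_0}=x_{i_1}$.

If the disjoint paths exist, give their links weight $1$ and the other links of $\mathcal H$ weight $\varepsilon$. Consecutive values on each path differ by at most $N\varepsilon$. For small $\varepsilon$ we obtain $x_{t_0}<1/2<x_{t_1}$, and both new agents can be placed at $1/2$.

Conversely, suppose that $x_{i_0}=x_{i_1}=c$. Positivity of the weights gives $0<c<1$, and then $x_{t_0}<c<x_{t_1}$. Let $U$ be the set of nodes that reach $t_0$ along a path on which $x<c$, and let $U_0$ be the set of minimizers of $x$ on $U$. A follower in $U_0$ has no neighbor of smaller value, since that neighbor would lie in $U$. Its value is an average, so all its neighbors lie in $U_0$. Therefore $U_0$ contains a leader, which must be $s_0$. This gives a path from $s_0$ to $t_0$ on which $x<c$. By symmetry there is a path from $s_1$ to $t_1$ on which $x>c$, and the two paths are disjoint. $\square$

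### B. Numerical example

*Example 1.* Let agents 1 and 2 be leaders, with $\mathcal N_3=\mathcal N_6=\{1,2\}$, $\mathcal N_4=\{1,3\}$ and $\mathcal N_5=\{2,3\}$. For the single cluster $\{4,6\}$, the vector $(0,4,2,1,3,1)$ is a placement. It gives the solution with $w_{61}=3$ and all other weights equal to one. No weighting makes this partition an EEP, since agent 4 listens to the cell $\{3\}$ and agent 6 does not.

The cluster $\{4,5\}$ is not achievable, although its agents are reached by the same leaders. Indeed, $\gamma_2(4)<\gamma_2(3)<\gamma_2(5)$ for every weighting.

## VI. Clusters of three agents

By duality, we may study instances with three leaders $\ell_1,\ell_2,\ell_3$ and one large cluster $S$. We show that directed cycles allow such instances to express strict polynomial inequalities.

### A. Ring construction

Call an agent *free* if it listens exactly to the three leaders. It can occupy any interior point of their triangle. We put one free agent in $S$, so that the common position of $S$ is interior. There are then affine coordinates in the plane of the triangle in which $S$ is at the origin and
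$$p_{\ell_1}\sim(1,0),\qquad p_{\ell_2}\sim(0,1),\qquad p_{\ell_3}\sim(-1,-1). \tag{5}$$
Explicitly, if $S$ is at $o$ with barycentric coordinates $o_h$, use the basis $o_1(p_{\ell_1}-o)$, $o_2(p_{\ell_2}-o)$. When constructing placements, we take equality in (5). Write $u=(1,0)$ and $\langle x\rangle=(x,1)$.

To *oppose* agents $i$ and $j$, add to $S$ an agent listening to both. If $p_i\ne0$, the new agent can be placed exactly when $p_j\sim-p_i$. To impose $p_j\sim p_i$, oppose both agents to a new free agent.

Represent each positive variable $x$ by an agent listening to $\ell_1,\ell_2$. Its direction is $\langle x\rangle$, and every $x>0$ is possible. Opposing one such agent to $\ell_3$ provides the constant $1$. We can thus force an agent to have any of the directions $\pm u$, $\pm\langle0\rangle$, $\pm\langle x\rangle$.

Take vectors $z_1,\dots,z_m,a_1,\dots,a_m$ from this list, with $z_k,z_{k+1}$ linearly independent and indices modulo $m$. The associated *ring* has new agents $c_1,\dots,c_m$ and new free agents $b_1,\dots,b_m$. Agent $c_k$ listens to $c_{k+1}$ and $b_k$, and we impose $p_{c_k}\sim z_k$ and $p_{b_k}\sim a_k$.

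**Lemma 6.1.** For given values of the variables, the ring can be placed if and only if there are $q_k>0$ with
$$a_k\sim z_k-q_kz_{k+1}\quad(k=1,\dots,m),\qquad q_1\cdots q_m<1. \tag{6}$$

*Proof:* Write $p_{c_k}=\tau_kz_k$ with $\tau_k>0$. Condition (P2) at $c_k$ says that $p_{c_k}=\theta_kp_{c_{k+1}}+(1-\theta_k)p_{b_k}$ for some $\theta_k\in(0,1)$. Equivalently,
$$p_{b_k}=\frac{\tau_k}{1-\theta_k}(z_k-q_kz_{k+1}),\qquad q_k=\frac{\theta_k\tau_{k+1}}{\tau_k}. \tag{7}$$
Thus $\prod q_k=\prod\theta_k<1$.

Conversely, given (6), set every $\theta_k$ equal to $\theta=(\prod q_k)^{1/m}$. The recursion $\tau_{k+1}=q_k\tau_k/\theta$ is consistent around the ring. Define $p_{b_k}$ by (7). For small $\tau_1$ these points lie inside the triangle, as required of free agents. $\square$

For positive variables $x,x',y,y',s$, substitution in (6) gives the following three rings. The $q_k$ are unique by linear independence.

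| $(z_k)$ | $(a_k)$ | $(q_k)$ | Condition |
|---|---|---|---|
| $u,-\langle0\rangle,u,-\langle0\rangle$ | $\langle y\rangle,-\langle x\rangle,\langle y'\rangle,-\langle x'\rangle$ | $1/y,\ x,\ 1/y',\ x'$ | $xx'<yy'$ |
| $u,-\langle x\rangle,-\langle0\rangle$ | $\langle s\rangle,-u,-\langle y\rangle$ | $1/(s-x),\ 1,\ y$ | $x+y<s$ |
| $u,-\langle0\rangle,-\langle x\rangle$ | $\langle y\rangle,u,-\langle s\rangle$ | $1/y,\ 1,\ s-x$ | $x<s<x+y$ |

These are inequality versions of the classical projective constructions of sums and products [14]. Once the variables are fixed, different rings can be placed independently.

### B. Complexity and size of the weights

**Theorem 6.2.** Solvability is $\exists\mathbb R$-complete for instances whose only cluster has three agents. Among these there are solvable instances, with arbitrarily large $N$, in which every integer solution has a weight with $2^{\Omega(N)}$ digits.

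*Proof:* Take a system of strict inequalities $f>0$. By Lemma 2.3, it is equivalent to a system $f^-<f^+$ in positive inputs. For each result $g$ of the positive programs, introduce variables $\underline g,\overline g$. For the inputs and the constant $1$, both symbols denote the quantity itself. Impose
$$\overline g_1+\overline g_2<\overline g,\qquad \underline g_1<\underline g<\underline g_1+\underline g_2\qquad\text{if }g=g_1+g_2,$$
$$\overline g_1\overline g_2<\overline g,\qquad \underline g<\underline g_1\underline g_2\qquad\text{if }g=g_1g_2,$$
and $\overline{f^-}<\underline{f^+}$ for each $f$. Every condition appears in the table, after inserting factors $1$ where needed.

By induction, these conditions give $\underline g\le g\le\overline g$, and hence $f^-<f^+$. Conversely, for fixed inputs the bounds can be chosen successively and arbitrarily close to the true values. The new system is therefore solvable exactly when the original is. Its rings form an instance with three leaders and one cluster. Lemma 4.2, which retains the three leaders, and Theorem 4.4 turn it into an instance with one cluster of three agents. Lemma 2.2(2) gives the first assertion.

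For the second, use the rings for $1+1<x_0$ and $x_k^2<x_{k+1}$, $0\le k<n$. The resulting dual instance is solvable and has $N=\Theta(n)$ agents. Suppose that it has an integer solution with at most $\delta$ digits per weight. We can convert this solution back, compute its canonical placement, and pass to the coordinates (5). This produces $x_n$ as a fraction in time polynomial in $n+\delta$. Since $x_n>2^{2^n}$, its numerator has more than $2^n$ bits. Hence $\delta=2^{\Omega(n)}$. $\square$

## VII. Clusters of four agents

### A. Encoding of polynomial systems

Let $\Phi$ be a finite system of polynomial equations and strict inequalities. An instance *encodes* $\Phi$ if, for every subfield $\mathbb F\subseteq\mathbb R$, it is $\mathbb F$-solvable exactly when $\Phi$ has a solution in $\mathbb F$.

**Lemma 7.1.** A reduced acyclic instance with three leaders that encodes $\Phi$ can be constructed in polynomial time.

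*Proof:* By Lemma 2.3, we may replace $\Phi$ by equations $x+y=z$ and $xy=z$ in positive variables, one of which, $e$, stands for $1$. Here $f=0$ becomes $ef^-=f^+$, and $f>0$ becomes $f^-+s=f^+$ with a new variable $s$. This preserves solvability over every $\mathbb F$.

For each variable $v$, create agents $v_{13},v_{23},v_{12}$, where $v_{hk}$ listens to the leaders $\ell_h,\ell_k$. With the leaders at $e_1,e_2,e_3$, their positions have the form
$$p_{v_{13}}\sim(\alpha_v,0,1),\qquad p_{v_{23}}\sim(0,\beta_v,1),\qquad p_{v_{12}}\sim(1,\kappa_v,0),$$
with arbitrary positive parameters. By convention, $0_{23}=\ell_3$ and $\beta_0=0$.

Let $\Gamma(x,m,y,z)$ be a cluster of three new agents that listen to $\{x_{13},\ell_2\}$, $\{z_{23},\ell_1\}$ and $\{y_{23},m_{12}\}$. Their possible directions are, respectively,
$$(\alpha_x,s_1,1),\qquad(s_2,\beta_z,1),\qquad(s_3,\beta_y+s_3\kappa_m,1),\qquad s_1,s_2,s_3>0.$$
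They can coincide exactly when
$$\beta_z=\beta_y+\kappa_m\alpha_x. \tag{8}$$

For every $v$, include $\Gamma(v,e,0,v)$ and $\Gamma(e,v,0,v)$. These impose $\beta_v=\kappa_e\alpha_v=\kappa_v\alpha_e$. In terms of $\xi_v=\alpha_v/\alpha_e$ and $\xi_0=0$, we have $\xi_e=1$, and (8) becomes $\xi_z=\xi_y+\xi_m\xi_x$. Include $\Gamma(x,e,y,z)$ for each equation $x+y=z$, and $\Gamma(x,y,0,z)$ for each equation $xy=z$.

A canonical placement over $\mathbb F$ now gives a positive solution $\xi$ over $\mathbb F$. Conversely, such a solution gives a placement by setting $\alpha_v=\beta_v=\kappa_v=\xi_v$ and normalizing each vector to have coordinate sum one. The instance is reduced and acyclic by construction. $\square$

One more leader allows all clusters to be replaced by a single one.

**Lemma 7.2.** A reduced instance with $\mu$ leaders can be transformed in polynomial time into a reduced instance with $\mu+1$ leaders and one cluster, solvable over the same fields. Acyclicity is preserved.

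*Proof:* Add a leader $\ell_0$. For each old cluster $C$, add an agent $b_C$ listening to all $\mu+1$ leaders. For each $i\in C$, add an agent $i'$ listening to $i$ and $b_C$. The agents $i'$ form the only cluster $S$ of the new instance.

Consider a canonical placement of the new instance, with $S$ at $o$. The old agents lie in the hyperplane $H$ on which the coordinate of $\ell_0$ vanishes, while $p_{b_C}\notin H$. For $i\in C$, the point $o$ is strictly between $p_i$ and $p_{b_C}$. Thus $p_i$ is the unique intersection of $H$ with the line through $p_{b_C}$ and $o$. It is the same for all $i\in C$, so we obtain a placement of the old instance.

Conversely, put a canonical placement of the old instance in $H$, with $C$ at $p_C$. Place $S$ at the barycenter $o$ of the $\mu+1$ leaders, and $b_C$ at $o+\varepsilon(o-p_C)$. For small rational $\varepsilon>0$ this point is interior to the simplex, and we obtain a placement over the same field. $\square$

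**Theorem 7.3.** Every system $\Phi$ is encoded by an acyclic instance, computable in polynomial time, of each of the following kinds: (a) three leaders; (b) four leaders and one cluster; (c) one cluster, consisting of four agents.

*Proof:* Lemma 7.1 gives (a), Lemma 7.2 turns (a) into (b), and Theorem 4.4 turns (b) into (c). $\square$

Taking for $\Phi$ the equation $x^2=2$ shows that the bounds in all three cases of Theorem 5.1 are sharp. We can now state the classification.

**Theorem 7.4.** Fix cluster sizes $n_1,\dots,n_q\ge2$, and let $r=\sum_k(n_k-1)$. Consider all instances with these cluster sizes, on arbitrary digraphs.

1. If $r=1$, solvability is NP-complete, and every solvable instance has an integer solution with polynomially many digits.
2. If $r=2$, solvability is $\exists\mathbb R$-complete. Every solvable instance has an integer solution, but $2^{\Omega(N)}$ digits may be necessary.
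3. If $r\ge3$, solvability is $\exists\mathbb R$-complete. For each real algebraic number $\alpha$, there is a solvable instance such that the field generated by the weights of any solution contains $\alpha$. By Lemma 2.2(3), the existence of an integer solution is undecidable.

*Proof:* An instance with one cluster $S$ of at most $r+1$ agents can be given the prescribed sizes. List the members of $S$ in a sequence of length $r+1$, with repetitions if needed. Cover the sequence by consecutive blocks of lengths $n_1,\dots,n_q$, with successive blocks sharing one term. Dissolve $S$ into singletons, and form the $k$-th cluster from new copies of the terms of the $k$-th block. Each new cluster agrees exactly when all of $S$ agrees within that block, and the overlaps make these conditions together equivalent to agreement of $S$.

Items 1 and 2 now follow from Theorems 5.1, 5.2 and 6.2. For item 3, apply Theorem 7.3(c). The fields $\mathbb R$ and $\mathbb Q$ give hardness and undecidability through Lemma 2.2. To force $\alpha$, let $\Phi$ consist of its minimal polynomial equation and two rational bounds that isolate it from the other roots. $\square$

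### B. Numerical examples

*Example 2.* Consider 13 agents, with leaders 1, 2, 3 and clusters $\{8,9,10\}$ and $\{11,12,13\}$. Let $\varphi=(1+\sqrt5)/2$. The table gives the neighbors of each follower and, in the same order, the weights of a solution.

| $i$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mathcal N_i$ | 1, 3 | 2, 3 | 1, 2 | 1, 2 | 1, 5 | 3, 6 | 4, 7 | 2, 4 | 3, 7 | 5, 6 |
| $w_{ij}$ | $1,1$ | $1,1$ | $\varphi,1$ | $1,\varphi$ | $\varphi,2$ | $1,\varphi^2$ | $2,\varphi$ | $\varphi,2$ | $1,\varphi^2$ | $2,\varphi$ |

Under (1), the two clusters converge to
$$\frac{\varphi x_1(0)+x_2(0)+x_3(0)}{\varphi+2}\qquad\text{and}\qquad\frac{x_1(0)+\varphi x_2(0)+x_3(0)}{\varphi+2}.$$

No rational solution exists. Take a canonical placement over $\mathbb F$, and rescale the first two coordinates so that $p_4\sim(1,0,1)$ and $p_5\sim(0,1,1)$. Agents 8 and 11 put the clusters in directions $(s,1,1)$ and $(1,t,1)$, with positive $s,t\in\mathbb F$. Agents 9 and 12 force $p_6\sim(s,1,0)$ and $p_7\sim(1,t,0)$. Agents 10 and 13 then give $(s-1)t=1$ and $s(t-1)=1$. Hence $s=t=\varphi$. The nine cells form the classical Perles configuration [23].

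Allowing link removal does not avoid $\varphi$ if the nine cells must remain distinct. An agent that loses one link merges with its remaining neighbor, so this is excluded. A cluster member that loses both links cannot agree with the others. Finally, if one of agents 4–7 loses both links, it becomes a leader that reaches only one member of each cluster.

*Example 3.* Apply Lemma 7.2 to Example 2 and reverse all links. The result is an acyclic network with 22 agents, six leaders and 40 links. Four specified agents can be made to agree with weights in $\mathbb F$ if and only if $\sqrt5\in\mathbb F$.

**Remark 7.5.** These results concern exact agreement. For single integrators, rounding a real solution gives an arbitrarily small steady-state error on bounded sets of initial conditions. If $A$ has a positive eigenvalue, as in the second-order examples of [1], any violation of $\ker L_w\subseteq\mathcal M$ instead gives an exponentially growing disagreement along a trajectory $\xi\otimes e^{At}\eta$.

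## VIII. Extension to symmetric weights

With three leaders and arbitrarily many clusters, the encoding does not depend on one-way interactions between followers.

**Lemma 8.1.** Every system $\Phi$ is encoded by an instance, computable in polynomial time, with three leaders and with all links between followers bidirectional. The same instance encodes $\Phi$ if these links must satisfy $w_{ij}=w_{ji}$.

*Proof:* Start from the instance of Lemma 7.1 and build a new network with the same leaders. For each old agent $i$, create a center $c_i$. If $i$ is a follower, join $c_i$ in both directions to a new leaf $c_{ij}$ for each $j\in\mathcal N_i$. If $i$ is a leader, let $c_i$ listen to $i$, and join it in both directions to one leaf $c_{i0}$. Every leaf also listens to all three leaders. For each old cell $C$, form a cell from all $c_j$ and $c_{ij}$ with $j\in C$. The three leaves $c_{i0}$ form one more cell.

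In a canonical placement, this last cell occupies an interior point $o$ of the triangle. Each center $c_\ell$ of a leader lies strictly between $o$ and $p_\ell$. These three centers surround $o$, and so are affinely independent. Hence $i\mapsto p_{c_i}$ is a placement of the old instance.

Conversely, let $w$ be an old solution over $\mathbb F$ with canonical placement $p$, and let $o$ be the barycenter of the triangle. Put $c_j$ and $c_{ij}$ at $(p_j+o)/2$, and the leaves $c_{\ell0}$ at $o$. Give both links between $c_i$ and $c_{ij}$ the weight $\varepsilon w_{ij}$, and all links incident to a center $c_\ell$ the weight $\varepsilon$. Then (3) holds at the centers.

At a leaf in position $y$, the center contributes to (3) a vector $\varepsilon v$, with $v$ independent of $\varepsilon$. Use the barycentric coordinates of $y-\varepsilon v$ as the weights from the leaders. They cancel this contribution. For small rational $\varepsilon$ they are positive, since $y$ is interior, and they lie in $\mathbb F$. $\square$

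## IX. Conclusions

We have studied exact multi-consensus under control layers that change the weights of a digraph while keeping all its links. Integer weights lose nothing when there are at most two reaches or at most two independent agreements. With three reaches and unrestricted clusters, or with four agreeing agents and unrestricted leaders, the problem expresses arbitrary polynomial systems. In these classes, a design restricted to integer weights, or to linear conditions on the weights with rational coefficients, misses some achievable multi-consensus states.

The encodings let one of $\mu$ and $r$ grow. When both are fixed, Theorem 5.2 settles the cases $\mu=2$ and $r=1$. Whether solvability belongs to NP for every fixed pair $(\mu,r)$ remains open.

## References

[1] L. V. Gambuzza and M. Frasca, "Distributed control of multi-consensus," *IEEE Trans. Autom. Control*, vol. 66, 2021; arXiv:2102.09383.

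[2] J. S. Caughman and J. J. P. Veerman, "Kernels of directed graph Laplacians," *Electron. J. Combin.*, vol. 13, R39, 2006.

[3] R. Agaev and P. Chebotarev, "On the spectra of nonsymmetric Laplacian matrices," *Linear Algebra Appl.*, vol. 399, 2005.

[4] S. Monaco and L. Ricciardi Celsi, "On multi-consensus and almost equitable graph partitions," *Automatica*, vol. 103, 2019.

[5] M. Sharf and D. Zelazo, "Cluster assignment in multi-agent systems: Sparsity bounds and fault tolerance," arXiv:2211.01316.

[6] C. Tomaselli *et al.*, "Taming cluster synchronization," arXiv:2407.10638.

[7] U. Raj, S. Bhattacharya, and P. Kanhya, "Nearest graph Laplacians with prescribed connected components: A convex framework for network reconstruction," arXiv:2608.18128.

[8] J.-M. Ma, H.-G. Lee, K. L. Moore, H.-S. Ahn, and K.-K. Oh, "Topological clusters in multi-agent networks: Analysis and algorithm," arXiv:2305.09173.

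[9] S. Kiefer and Q. Tang, "Comparing labelled Markov decision processes," in *Proc. FSTTCS*, 2020; arXiv:2009.11643.

[10] S. Z. Fatmi, S. Kiefer, J. C. A. Main, and D. Parker, "Perturbation equivalence in labelled Markov chains," arXiv:2609.13401.

[11] W. T. Tutte, "How to draw a graph," *Proc. London Math. Soc.*, vol. 13, 1963.

[12] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[13] R. J. Duffin, "Topology of series-parallel networks," *J. Math. Anal. Appl.*, vol. 10, 1965.

[14] J. Richter-Gebert, *Perspectives on Projective Geometry*. Springer, 2011.

[15] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Lecture Notes in Math.*, vol. 1346. Springer, 1988.

[16] B. Sturmfels, "On the decidability of Diophantine problems in combinatorial geometry," *Bull. Amer. Math. Soc.*, vol. 17, 1987.

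[17] J. E. Goodman, R. Pollack, and B. Sturmfels, "The intrinsic spread of a configuration in $\mathbb R^d$," *J. Amer. Math. Soc.*, vol. 3, 1990.

[18] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, 1980.

[19] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

[20] J. Matoušek, "Intersection graphs of segments and $\exists\mathbb R$," arXiv:1406.2636.

[21] OpenAI, "Hilbert's tenth problem over the rational numbers," preprint, github.com/openai/math, Sep. 2026.

[22] M. Bhargava and A. Burungale, "A Diophantine definition of $\mathbb Z$ in $\mathbb Q$," arXiv:2611.16130.

[23] G. M. Ziegler, "Nonrational configurations, polytopes, and surfaces," *Math. Intelligencer*, vol. 30, no. 3, 2008.
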